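# The Value of Forgetting in Time-Varying Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the classical GP-UCB algorithm loses by never forgetting, when the reward function follows the Markov model of Bogunovic, Scarlett and Cevher. We answer this for finite domains in the limit of slow drift. The average regret is governed by the fluctuation of the optimal *value*, $v=\mathbb E|\max f-\mathbb E\max f|$: it equals $\min\{v,\mathbb E\max f\}$ up to universal constants and a square-root logarithmic factor. Movement of the *maximizer* does no further harm. In fact, along a sequence of kernels with $\mathbb E\max f$ bounded away from zero, the regret vanishes exactly when the maximizer is chaotic. We also show that GP-UCB eventually becomes no better than random selection, and that this can take doubly exponentially long. For squared exponential and Matérn kernels on $K$ lattice points, its average reward after $S$ correlation times is essentially the expected maximum of $K/\log\log S$ independent values.

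## 1 Introduction

Bandit optimization is often applied to reward functions that change while they are being optimized. The usual response is to make the algorithm forget, by restarting it or by discounting old samples. For Gaussian process (GP) rewards, Bogunovic, Scarlett and Cevher [1] proposed a Markov model with drift rate $\epsilon$ and analyzed one algorithm of each kind. Their baseline was the classical GP-UCB algorithm [2], which weights all samples equally. On sensor data, they saw it decay towards random selection.

In this paper, we ask what that baseline actually earns. One might expect the answer to be almost nothing. After many correlation times, nearly all of its samples are irrelevant, and the time average of the reward at every point is close to zero.

This expectation can be far from the truth. GP-UCB keeps the upper confidence bounds of all points nearly level. It stays at a point while the rewards collected there average above that level, and then it moves on. The level acts as an aspiration, and under slow drift it is lowered only when *no* point can meet it. The algorithm can therefore keep finding good points even though its posterior says almost nothing about the current function.

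**Related Work:** Guarantees for time-varying GP bandits have concerned algorithms that forget, through resets, sliding windows or temporal kernels [1, 3, 4, 5]. For the squared exponential kernel, the average regret bound $\tilde O(\epsilon^{1/6})$ of [1] was improved to $\tilde O(\epsilon^{1/4})$ by Mandl and Kekkonen [5]. The upper bounds known to us for UCB without forgetting charge for the total change in the function. Examples are the resetting bound of [1] with a single block, and the analysis of UCB1 in [6]. They are vacuous after one correlation time.

Garivier and Moulines [7] and Mendelson and Tadmor [8] constructed changing environments in which UCB has nearly linear or linear regret. In these constructions the optimal value increases, and our Theorem 4.2 shows that some variation of this value is needed for linear regret. Zhang, Zhu and Xie [9] studied non-stationary bandits with a given reward threshold, whereas our threshold arises from the algorithm itself.

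Several of our tools have precedents in stationary problems. The running minimum of the largest index is analogous to Weber's prevailing charge [10]. The balancing of UCB indices was used by Kalvit and Zeevi [11], and long runs on a single arm were studied by Boone [12]. We also use Chatterjee's link between superconcentration and chaos [13], and an argument of Paouris and Valettas [14] for Gaussian lower tails.

**Contributions:** We give what are, to our knowledge, the first guarantees for unmodified GP-UCB over many correlation times. (i) For arbitrary slowly changing rewards, it earns nearly $\min_t\max_x f_t(x)$ per round. (ii) In the Markov model, we give nearly matching upper and lower regret bounds, with constants that do not depend on the kernel or the size of the domain. (iii) We bound its decay over long horizons, and obtain sharp asymptotics for squared exponential and Matérn kernels.

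## 2 Problem Statement

Let $D$ be a finite set of $K\ge2$ points, as in the experiments of [1]. In round $t$ we select $x_t\in D$ and observe $y_t=f_t(x_t)+z_t$, where the $z_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$.

**Model for the Reward Functions:** Let $k:D\times D\to[0,1]$ be a kernel whose matrix $\Sigma$ has smallest eigenvalue $\varrho>0$. Following [1], we take independent $g_t\sim\mathcal{GP}(0,k)$ and set
$$f_1=g_1,\qquad f_{t+1}=\sqrt{1-\epsilon}\,f_t+\sqrt\epsilon\,g_{t+1}.$$
Equivalently, $f_t=\phi_{th}$, where $h=-\log(1-\epsilon)$ and $(\phi_s)_{s\in\mathbb R}$ is the continuous centered Gaussian process with covariance $e^{-|s-s'|/2}k(x,x')$.

**Regret:** The cumulative regret is $R_T=\sum_{t\le T}(\max_xf_t(x)-f_t(x_t))$. We measure the horizon in correlation times, setting $T=\lfloor S/h\rfloor\approx S/\epsilon$. We write $r(S)$ for any limit point of $\mathbb E[R_T]/T$ as $\epsilon\to0$ with $S$ and $k$ fixed. Every bound below holds for every such limit point.

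The average regret of the forgetting algorithms in [1] vanishes in this limit. Thus $r(S)$ for GP-UCB is exactly what is gained by forgetting.

## 3 Algorithm

Let $n_t(x)$ be the number of selections of $x$ before round $t$, and let $Y_t(x)$ be the sum of the corresponding observations. With $P=\sigma^2\Sigma^{-1}$ and $N_t=\operatorname{diag}(n_t)$, the time-invariant posterior mean and variance are
$$\mu_t=(P+N_t)^{-1}Y_t,\qquad \sigma_t^2(x)=\sigma^2\big[(P+N_t)^{-1}\big]_{xx}.$$
GP-UCB selects a maximizer of the index
$$U_t(x)=\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x),$$
with ties broken by any fixed rule.

The schedule $0<\beta_1\le\dots\le\beta_T$ may depend on $T$. In statements about the limit $\epsilon\to0$, we assume that

- $\beta_t\to\infty$ whenever $t=t(T)\to\infty$;
- $\beta_T=o(T)$;
- $\beta_{\lceil aT\rceil}/\beta_T\to1$ for each fixed $a\in(0,1)$.

This covers the usual logarithmic schedules [1, 2], and every constant $\beta=\beta(T)$ with $1\ll\beta\ll T$.

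## 4 Theoretical Bounds

The letters $c,C$ denote positive universal constants. Proofs are in the supplementary material.

### 4.1 Preliminary Definitions and Results

**The Optimal Value:** Let $F(s)=\max_x\phi_s(x)$, and define
$$M=\mathbb E F(0),\qquad v=\mathbb E|F(0)-M|.$$
We have $M>0$ and $0<v\le1$. Random selection has average reward $0$ and average regret $M$, which can be arbitrarily large. The average reward of GP-UCB is $M-r(S)$. We also need two probabilities that all points are poor:
$$p(\lambda)=\Pr\big(F(0)\le\lambda\big),\qquad q(\lambda)=\Pr\Big(\frac1u\int_0^u\phi_s(x)\,ds\le\lambda\ \text{ for all }u>0,\ x\in D\Big).$$

**The Slow-Drift Limit:** The rescaled cumulative reward is $A_\epsilon(s)=h\sum_{t\le s/h}f_t(x_t)$. The following result makes the aspiration level precise. It uses the coupling of the noise described in Appendix A.

**Proposition 4.1.** *Almost surely, every sequence $\epsilon\to0$ has a subsequence along which $A_\epsilon$ converges uniformly on $[0,S]$. Let $A$ be any such limit, and set $\ell(0)=F(0)$ and $\ell(s)=\inf_{0<u\le s}A(u)/u$. Then:*

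1. *$A$ is Lipschitz, $A(0)=0$, and $\min_x\phi_s(x)\le A'(s)\le F(s)$ almost everywhere.*
2. *For $0\le s<s'\le S$, we have $\ell(s')\ge\min\{\ell(s),\min_{[s,s']}F\}$.*
3. *On each connected component of $O=\{s\in(0,S]:A(s)>s\ell(s)\}$, there is a single $x$ such that $A'(s)=\phi_s(x)$.*

In words, GP-UCB changes points only when its running average reward is at a record low. That record falls only when no point exceeds it.

### 4.2 Main Results

**General Regret Bounds:** Our first theorem is non-asymptotic and does not use the Markov model.

**Theorem 4.2.** *Let $f_1,\dots,f_T$ be any fixed functions bounded in absolute value by $B$. Suppose that $\{1,\dots,T\}$ splits into $L$ intervals, on each of which some point $x$ satisfies $f_t(x)\ge\lambda$ throughout. With probability at least $1-\delta$, GP-UCB with constant $\beta\ge2$ satisfies*
$$\frac1T\sum_{t=1}^Tf_t(x_t)\ \ge\ \lambda-C_*\bigg(\frac{L\log\beta}{\beta}+\sqrt{\frac{\beta+\log T}{T}}\bigg),$$
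*where $C_*$ is polynomial in $B,K,\sigma,\sigma^{-1},\varrho^{-1}$ and $\log(1/\delta)$.*

The algorithm does not know $\lambda$. Suppose, for example, that the optimal value is constant and the maximizer changes $L-1$ times. Then $\beta=2L^{2/3}T^{1/3}$ gives $R_T=\tilde O(L^{1/3}T^{2/3})$. For fixed $L$, even $\beta=\Theta(\log T)$ gives sublinear regret.

For the Markov model, we have the following characterization.

**Theorem 4.3.** *Let $w=\min\{v,M\}$. Then*
$$r(S)\le C\min\Big\{v\sqrt{\log(2S/v)},\,M\Big\}\quad\text{for }S\ge1,\tag{1}$$
$$r(S)\ge c\,w\quad\text{for }S\ge C/w^2.\tag{2}$$
*Moreover, for all $0<\epsilon\le\frac12$ and $T\ge1/\epsilon$, the constant choice $\beta=2T\epsilon^{2/5}$ gives*
$$\mathbb E[R_T]/T\le Cv\sqrt{\log(2\epsilon T/v)}+\tilde O(\epsilon^{1/5}),\tag{3}$$
*where $\tilde O$ hides a polynomial in $\log T,K,\sigma,\sigma^{-1},\varrho^{-1}$.*

Since $v\le1$, we have $r(S)\le C\sqrt{\log 2S}$ however large $M$ is. The theorem also identifies when forgetting is unnecessary. Let $x_s^*$ be the maximizer of $\phi_s$.

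**Corollary 4.4.** *For a sequence of domains and kernels with $M$ bounded away from zero, the following are equivalent:*

1. *$r(S)\to0$ for every fixed $S\ge1$.*
2. *$\operatorname{Var}F(0)\to0$.*
3. *$\int_0^\infty e^{-s/2}\,\mathbb E\,k(x_0^*,x_s^*)\,ds\to0$.*

The last condition is chaos in the sense of [13]: after a small fraction of a correlation time, the maximizer has moved to an unrelated point. This is the situation in which stale data would seem most harmful, yet it is exactly when GP-UCB has vanishing regret.

**Long Horizons:** The aspiration level does erode, at a rate controlled by $p$ and $q$.

**Theorem 4.5.** *For $0<\lambda\le M$ and $S\ge2$, the average reward satisfies*
$$M-r(S)\ \ge\ \lambda-C(1+M)\sqrt{p(\lambda)}\,\log S,\tag{4}$$
$$M-r(S)\ \le\ \lambda+C(1+M)\,S^{-q(\lambda)/5}+\frac{C(1+M)^3}{\lambda^2}\sqrt{\frac{\log S}{S}}.\tag{5}$$
*Furthermore, $q(\lambda)>0$. Hence $\liminf_{S\to\infty}r(S)\ge M$ for every fixed kernel.*

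The last statement proves, within the model, the decay to random selection observed in [1]. By (4), however, GP-UCB keeps earning nearly $\lambda$ until $\log S$ is of order $p(\lambda)^{-1/2}/(1+M)$, and $p(\lambda)$ can be exponentially small in $K$.

**Applications to Specific Kernels:** Suppose that $k(x,x)=1$ and that the spectral norm of $\Sigma$ is at most a constant $\Lambda$. This holds for independent arms. It also holds for squared exponential and Matérn kernels with fixed hyperparameters on finite subsets of a fixed lattice, since their row sums are bounded. Let $\bar\Phi=1-\Phi$ be the standard normal tail, and let $b(n)=\bar\Phi^{-1}(1/n)\sim\sqrt{2\log n}$.

**Corollary 4.6.** *Let $K\to\infty$ with $\Lambda$ fixed. Then $M=b(K)+O(1/b(K))$ and $v=O(1/\sqrt{\log K})$. If $S\ge K$ and $G:=\log\log S=o(K)$, then*
$$M-r(S)=b(K/G)+O\big(1/b(K/G)\big).\tag{6}$$
*In particular:*

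1. *If $S\ge K$ and $\log G=o(\log K)$, then $\displaystyle r(S)=(1+o(1))\frac{\log\log\log S}{\sqrt{2\log K}}$.*
2. *If $S=\exp(\exp(K^\alpha))$ with $\alpha\in(0,1)$, then GP-UCB earns a fraction $\sqrt{1-\alpha}+o(1)$ of the optimal reward.*

The limit $\epsilon\to0$ is taken first here. We claim no rate of convergence for logarithmic schedules, and the term $L\log\beta/\beta$ in Theorem 4.2 suggests that it is slow. For finite $\epsilon$, the guarantee is (3).

## 5 Examples

**A Common Offset:** Let $k$ be as in Corollary 4.6, and compare the kernels $k/2$ and $(k+1)/2$. The second adds the same drifting offset to every point, which changes neither the maximizer nor any gap. For the first kernel, (1) gives $r(S)\to0$ as $K\to\infty$. For the second, Jensen's inequality gives $v\ge1/\sqrt\pi$, so (2) gives $r(S)\ge c$ for large $K$ and all $S\ge C$.

**Full Feedback:** Consider a learner that sees all of $f_t$ after each round and selects the point with the best past average. By induction on $T$, it earns at most $\max_x\sum_{t\le T}f_t(x)$. Its limiting expected average reward is therefore at most $2M/\sqrt S$ (see Appendix D). The success of GP-UCB relies on bandit feedback, which nearly freezes the indices of unselected points.

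**Singular Kernels:** Theorem 4.2 does not use the nonnegativity of $k$, but it does need $\varrho>0$. For $D=\{-1,1\}$ and $k(x,x')=xx'$, both points have the same posterior variance, and GP-UCB selects the sign of $\sum_{j<t}x_jy_j$. Let $f_t(x)=x$ in the first half of the horizon and $f_t(x)=-x$ in the second. The optimal value is always $1$, but the average reward tends to $0$.

## 6 Conclusion

On finite domains with slow drift, the gain from forgetting is essentially the fluctuation of the optimal value. GP-UCB copes with a moving maximizer by itself, and its advantage over random selection can last for a doubly exponential number of correlation times.

The constants in (1) and (2) do not deteriorate as a grid is refined, but we have not analyzed GP-UCB run directly on a continuous domain. It would also be of interest to obtain finite-$\epsilon$ bounds for logarithmic schedules.

---

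# Supplementary Material

## A Posterior Estimates

We generate the noise in advance, with one independent variable for the $n$-th selection of each point, and use the same variables for all $\epsilon$. This does not change the law of the process. Let $Z_x(n)$ be the sum of the first $n$ variables for $x$, and define
$$\Gamma=\sup_{x,\ 0\le n<n'}\frac{|Z_x(n')-Z_x(n)|}{\sqrt{(n'-n)\log(2n')}}.$$
For $u\ge3$, a union bound gives
$$\Pr(\Gamma>\sigma u)\le2K\sum_{n'\ge1}n'(2n')^{-u^2/2}\le3K\,2^{-u^2/2}.\tag{7}$$

The remaining arguments of Appendices A–C are deterministic, given $|f_t|\le B$ and $\Gamma<\infty$. We write $C_*$ for positive quantities, varying from line to line, that are bounded by fixed polynomials in $B,\Gamma,K,\sigma,\sigma^{-1},\varrho^{-1}$. Set
$$\kappa=\sigma^2/\varrho,\qquad V_t=\max_xU_t(x),\qquad Q_t(x)=Y_t(x)+\sigma\sqrt{\beta_tn_t(x)}.$$

**Lemma A.1.** *For all $t$ and $x$, with $n=n_t(x)$,*
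$$|\mu_t(x)|\le C_*,\qquad|n\mu_t(x)-Y_t(x)|\le C_*,\qquad\frac{\sigma^2}{n+\kappa}\le\sigma_t^2(x)\le\frac{\sigma^2}n.\tag{8}$$
*In particular, $nU_t(x)\le Q_t(x)+C_*$. If $U_t(x)\le B$, then also*
$$nU_t(x)\ge Q_t(x)-C_*,\qquad n+\kappa\ge\beta_t/C_*.\tag{9}$$

*Proof.* We have $(\sigma^2/K)I\preceq P\preceq\kappa I$, which gives the variance bounds. Let $\hat y(x)=Y_t(x)/n_t(x)$, with $\hat y(x)=0$ at unselected points. Then $|\hat y(x)|\le B+\Gamma$. The vector $\mu_t$ minimizes
$$m^\top Pm+\sum_xn_t(x)(m(x)-\hat y(x))^2,$$
so $\mu_t^\top P\mu_t\le\hat y^\top P\hat y$ and $\|\mu_t\|_2\le C_*$. The identity $Y_t-N_t\mu_t=P\mu_t$ completes (8).

If $U_t(x)\le B$, the bonus $\zeta=\sqrt{\beta_t}\sigma_t(x)$ is at most $C_*$. Since $\sigma^2\beta_t\le\zeta^2(n+\kappa)$, we obtain the second part of (9). We also obtain $\sigma\sqrt{\beta_tn}\le\zeta(n+\kappa/2)$, which gives the first part. ∎

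## B Analysis for Arbitrary Rewards (Theorem 4.2)

Let $W_t=\sum_{j<t}f_j(x_j)$ and $\Delta=\sqrt{T(\beta_T+\log2T)}$. By (8), $Y_t(x)\le n_t(x)V_t+C_*$. Summing over $x$ and removing the noise gives
$$W_t\le(t-1)V_t+C_*\Delta.\tag{10}$$
The next lemma gives a converse. It also shows that one good point holds up the largest index.

**Lemma B.1.** *Let $\lambda\le B$, $t_0\ge1$ and $1\le t\le T+1$. Suppose that $V_j\ge\lambda$ for $t_0\le j<t$.*

*(a) We have $W_t\ge\lambda(t-1)-C_*(t_0+\Delta)$.*

*(b) If $t\le u\le T$, $\beta_u\ge2$, and some $x$ satisfies $f_j(x)\ge\lambda$ for $t\le j<u$, then*
$$V_u\ge\lambda-C_*\,\frac{t_0+\log\beta_u}{\beta_u}.$$

*Proof.* For a point $x$, let $\tau$ be the last round in $[t_0,t)$ in which $x$ is selected. Set $\tau=1$ if there is none. In the first case $U_\tau(x)=V_\tau\ge\lambda$, and in the second $n_\tau(x)=0$. In both cases Lemma A.1 gives
$$Q_\tau(x)-\lambda n_\tau(x)\ge-C_*.\tag{11}$$
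Moreover, $x$ is selected at most $t_0$ times in $[\tau,t)$, and each such selection has $f_j(x)-\lambda\ge-2B$.

For (a), the bonus and the noise in $Q_\tau(x)$ total at most $C_*\Delta$. Hence
$$\sum_{j<t:\,x_j=x}(f_j(x)-\lambda)\ge-C_*(t_0+\Delta),$$
and we sum over $x$.

For (b), we may assume that $U_u(x)<\lambda$. Since $V_u\ge-C_*$, the claim is trivial when $\beta_u$ is below any given threshold of the form $C_*$. By (9), we may therefore assume that $n':=n_u(x)\ge\max\{1,\beta_u/C_*\}$.

Let $m=n'-n_\tau(x)$. Using (9), (11), $\beta_\tau\le\beta_u$ and $\sqrt{n'}-\sqrt{n'-m}\ge m/(2\sqrt{n'})$, we obtain
$$n'(U_u(x)-\lambda)\ge-C_*-2Bt_0-\Gamma\sqrt{m\log(2n')}+\frac{\sigma\sqrt{\beta_u}\,m}{2\sqrt{n'}}.$$
Minimizing over $m\ge0$ and dividing by $n'$ yields
$$U_u(x)-\lambda\ge-\frac{C_*t_0}{n'}-\frac{\Gamma^2\log(2n')}{2\sigma\sqrt{\beta_un'}}.$$
Write $n'=\beta_u\omega$, so that $\omega\ge1/C_*$. Since $\log(2\omega)\le2\sqrt\omega$, the last fraction is at most $C_*(1+\log\beta_u)/\beta_u$. ∎

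To prove Theorem 4.2, apply part (b) with $t_0=1$ to the $L$ intervals in turn. On the first $i$ intervals this gives $V_j\ge\lambda-iC_*\log\beta/\beta$, with the same $C_*$ at each step. Part (a) with $t=T+1$ gives the stated bound, and (7) controls $\Gamma$. ∎

## C The Slow-Drift Limit (Proposition 4.1)

Fix a continuous path $\phi$ and noise with $\Gamma<\infty$, and let $B=\max_{0\le s\le S,\,x}|\phi_s(x)|$. Asymptotic notation in this appendix refers to $\epsilon\to0$ with these fixed. Note that $\Delta=o(T)$.

Each $A_\epsilon$ is within $hB$ of a $B$-Lipschitz function, so the Arzelà–Ascoli theorem gives convergent subsequences. Part 1 follows from the convergence of Riemann sums.

### C.1 Proof of Part 2

Let $\lambda=\min\{\ell(s),\min_{[s,s']}F\}$. Part 1 implies that $\lambda\le F(0)$. Fix $\eta>0$, and choose $a\in(0,s')$ such that a maximizer of $\phi_0$ has value at least $\lambda-\eta$ on $[0,a]$. Set $t_0=\lceil\sqrt{\beta_T}\rceil$, so that $t_0\to\infty$ and $t_0=o(\beta_T)$. We claim that
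$$V_u\ge\lambda-\eta-o(1)\quad\text{uniformly for }t_0\le u\le s'/h.\tag{12}$$
There are three ranges, of which the second may be empty.

1. For $t_0\le u\le a/h$, apply Lemma B.1(b) with both of its starting indices equal to $1$. The error is $o(1)$ because $\beta_{t_0}\to\infty$.
2. For $a/h\le u\le s/h$, inequality (10) gives $V_u\ge A(uh)/(uh)-o(1)\ge\lambda-o(1)$.
3. By continuity, $[\max\{a,s\},s']$ splits into finitely many intervals, on each of which some point stays above $\lambda-\eta$. Apply Lemma B.1(b) to them in turn, with the chosen $t_0$. Here $\beta_u\sim\beta_T$, so each step loses $o(1)$.

This proves (12). Lemma B.1(a) now gives $A(u)\ge(\lambda-\eta)u$ for all real $u\in[0,s']$. Let $\eta\to0$. ∎

### C.2 Proof of Part 3

Call $t$ a *switch* if $x_t\ne x_{t-1}$. For a diagonal kernel and constant $\beta$, unselected indices do not move, so the largest index at a switch cannot exceed its earlier values. We show that this remains approximately true in general, however many switches occur.

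**Lemma C.1.** *Fix $a\in(0,1)$. Uniformly over $aT\le t<t'\le T$ such that $t'$ is a switch, we have $V_{t'}\le V_t+o(1)$.*

*Proof.* Some point is selected at least $aT/(4K)$ times in the rounds $[aT/2,aT)$. At its last such selection $j$, (8) and $\beta_T=o(T)$ give $V_j=O(1)$. All bonuses in round $j$ are then $O(1)$. By (8), from round $aT$ onwards all counts are at least some $n_0=\Omega(\beta_T)$, and all indices are $O(1)$.

Suppose that only $x$ is selected during some stretch of these rounds. The equations in $(P+N)\mu=Y$ indexed by $D\setminus\{x\}$ are unchanged. The change $\delta\mu$ in the posterior mean therefore satisfies
$$(P+N)_{-x,-x}\,\delta\mu_{-x}=-P_{-x,x}\,\delta\mu(x),$$
and hence
$$|\delta\mu(x')|\le\theta|\delta\mu(x)|\quad\text{for }x'\ne x,\qquad\theta:=\kappa/n_0=o(1).\tag{13}$$

Let $t=t_1<\dots<t_{J+1}=t'$, where $t_2,\dots,t_{J+1}$ are all the switches in $(t,t']$. Let $x^i$ be the point selected on $[t_i,t_{i+1})$. Define
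$$d_i=U_{t_{i+1}}(x^i)-U_{t_i}(x^i),\qquad\gamma_i=\frac{\sigma}{\sqrt{n_0}}\Big(\sqrt{\beta_{t_{i+1}}}-\sqrt{\beta_{t_i}}\Big),$$
$$\omega_i=\sqrt{\beta_T}\big(\sigma_{t_i}(x^i)-\sigma_{t_{i+1}}(x^i)\big),\qquad e_i=\theta(|d_i|+\omega_i+\gamma_i)+\gamma_i.$$
The assumptions on the schedule give $\sum_i\gamma_i=o(1)$. Posterior variances are non-increasing, so $\omega_i\ge0$ and $\sum_i\omega_i=O(1)$.

Over the $i$-th stretch, every bonus rises by at most $\gamma_i$, and that of $x^i$ falls by at most $\omega_i$. By (13), the index of each point other than $x^i$ rises by at most $e_i$. One of these points has the largest index in round $t_{i+1}$, so
$$V_{t_{i+1}}\le V_{t_i}+e_i.\tag{14}$$
Since $U_{t_i}(x^i)=V_{t_i}$, it follows that $d_i\le e_i$, and thus $|d_i|\le2e_i-d_i$.

The sum of all $K$ indices stays bounded, so $\sum_i(d_i+(K-1)e_i)\ge-O(1)$. Combining the last two inequalities gives
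$$\sum_i|d_i|\le(K+1)\sum_ie_i+O(1).$$
Substituting into the definition of $e_i$ yields $\sum_ie_i\le\theta(K+1)\sum_ie_i+o(1)$. Hence $\sum_ie_i=o(1)$, and summing (14) proves the lemma. ∎

Now suppose that, along a further subsequence, there are switches $t'$ with $ht'\to s>0$. By (10) and Lemma C.1, $V_j\ge A(s)/s-o(1)$ for $aT\le j\le t'$. Lemma B.1(a) with $t_0=\lceil aT\rceil$ gives
$$A(u)\ge uA(s)/s-C_*aS\quad\text{for }0<u<s.$$
Letting $a\to0$ shows that $s\notin O$.

Each compact interval in $O$ therefore contains no switch for small $\epsilon$. Since $D$ is finite, $A'=\phi(x)$ on that interval for some $x$. Exhausting a component by such intervals, and using finiteness again, proves Part 3. ∎

### C.3 Consequences

Parts 1 and 2 give $A(s)/s\to F(0)$ as $s\to0$. Thus $\ell$ is continuous and non-increasing, locally Lipschitz on $(0,S]$, and constant on each component of $O$. The nonnegative function $A(s)-s\ell(s)$ vanishes off $O$, so
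$$s\ell'(s)=A'(s)-\ell(s)\quad\text{for almost every }s\notin O.\tag{15}$$
Let $\rho=\max([0,S]\setminus O)$. Then
$$A(\rho)=\rho\ell(S)\le\rho F(0),\qquad A'=\phi(x)\text{ on }(\rho,S]\text{ for a single }x.\tag{16}$$

Finally, suppose that integrable random variables satisfy $X\le A(S)/S\le X'$ for every limit $A$. Average rewards are dominated by the integrable variable $B$, so Fatou's lemma gives $\mathbb EX\le M-r(S)\le\mathbb EX'$. We use this below without comment.

## D Gaussian Estimates

We write $\|\cdot\|_4$ for the $L^4$ norm, and use two standard facts.

First, a supremum of centered Gaussian variables with variances at most $a^2$ is sub-Gaussian about its mean with parameter $a$ [15]. In particular, $\|F(0)-M\|_4\le C$ and $\|\max_x|\phi_0(x)|\|_4\le C(1+M)$.

Second, let $X$ be a continuous process in a normed space whose increments over time $s$ have $L^4$ norm at most $a\sqrt s$. Summing the largest increment at each dyadic scale gives
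$$\Big\|\sup_{s\le\tau}|X_s-X_0|\Big\|_4\le\sum_{j\ge0}2^{j/4}a\sqrt{\tau2^{-j}}\le7a\sqrt\tau.\tag{17}$$

**Lemma D.1.** *Define*
$$H(\tau)=\sup_{s\le\tau,\,x}\Big|\int_0^s\phi_u(x)\,du\Big|,\qquad\xi=\sup_{s\le S}\Big|\int_0^s(F-M)\Big|,\qquad X_s=(\lambda-F(s))_+.$$
*Then*
$$\|H(\tau)\|_4\le C(1+M)\sqrt\tau,\qquad\|\xi\|_4\le C\sqrt S,\qquad\Big\|\sup_{s\le\tau}|X_s-X_0|\Big\|_4\le Cp(\lambda)^{1/4}\sqrt\tau.$$

*Proof.* By stationarity and (17), it suffices to bound increments starting from time zero.

We have $\iint_{[0,s]^2}e^{-|u-u'|/2}\,du\,du'\le4s$. Thus $\int_0^s\phi$ has the law of $a\phi_0$ for some $0\le a\le2\sqrt s$, which proves the first bound. Next, $\int_0^sF$ is the supremum of $\int_0^s\phi_u(x(u))\,du$ over step functions $x(\cdot)$. Each of these has variance at most $4s$, which proves the second.

For the third bound we use Gaussian rotation. Let $g,g'$ be independent copies of $\phi_0$, and set $g_\alpha=g\cos\alpha+g'\sin\alpha$. Then $(\phi_0,\phi_s)$ has the law of $(g_0,g_\vartheta)$, where $\cos\vartheta=e^{-s/2}$ and hence $\vartheta\le\sqrt s$. The map $\alpha\mapsto(\lambda-\max g_\alpha)_+$ is Lipschitz. For each $\alpha$, its derivative is almost surely
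$$-\mathbf 1\{\max g_\alpha<\lambda\}\;\dot g_\alpha(\arg\max g_\alpha).$$
Since $\dot g_\alpha$ is an independent copy of $g_\alpha$, this has fourth moment at most $3p(\lambda)$. Minkowski's inequality gives $\|X_s-X_0\|_4\le(3p(\lambda))^{1/4}\sqrt s$. ∎

**Lemma D.2.** *For $u\ge2v$, we have $p(M-u)\le e^{-u^2/(18v^2)}$. For $S\ge1$,*
$$M-\mathbb E\min_{[0,S]}F\le Cv\sqrt{\log(2S/v)}.\tag{18}$$

*Proof.* The first claim follows the argument of [14]. Ehrhard's inequality [16] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $\psi=\Phi^{-1}\circ p$ is concave.

Both $(F(0)-M)_+$ and $(M-F(0))_+$ have mean $v/2$, so $p(M-2v)\le\frac14$ and $p(M+2v)\ge\frac34$. Therefore $\psi(M-2v)\le-\frac23$ and $\psi(M+2v)\ge\frac23$. Concavity gives $\psi(M-u)\le-u/(3v)$ for $u\ge2v$, which proves the first claim.

If $F$ falls to $\lambda-v$ or below on $[0,v^2]$, then either $F(0)\le\lambda$ or $\sup_{s\le v^2}|X_s-X_0|\ge v$. By Lemma D.1 and Markov's inequality, this has probability at most $Cp(\lambda)$. Covering $[0,S]$ by at most $2S/v^2$ such intervals gives
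$$\Pr\Big(\min_{[0,S]}F\le M-u-v\Big)\le CSv^{-2}e^{-u^2/(18v^2)}\qquad(u\ge2v).$$
Integrating the minimum of this bound and $1$ proves (18). ∎

## E Regret in the Markov Model (Theorem 4.3 and Corollary 4.4)

**Proof of (1):** Proposition 4.1 gives $A(S)/S\ge\ell(S)\ge\min_{[0,S]}F$, and we apply (18). In addition, every algorithm has expected average regret at most $\mathbb E[\max\phi_0-\min\phi_0]=2M$. ∎

**Proof of (2):** Consider the events
$$E_1=\{F(0)\le M-v/4\},\qquad E_2=\{\xi\le Sw/16\},\qquad E_3=\Big\{\max_x\int_{S/2}^S\phi_s(x)\,ds\le SM/4\Big\}.$$
The variable $(M-F(0))_+$ has mean $v/2$, and its second moment is at most $Cv^2$ by Lemma D.2. The Paley–Zygmund inequality gives $\Pr(E_1)\ge c_0$ for a universal $c_0>0$. By Lemma D.1, each of $E_2$ and $E_3$ fails with probability at most $C/(w\sqrt S)$. For $S\ge C/w^2$, all three events thus hold with probability at least $c_0/2$.

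Let $\mathcal R=\int_0^S(F-A')$, whose integrand is nonnegative. On the three events we apply (16). If $\rho\ge S/2$, then
$$\mathcal R\ge\int_0^\rho F-\rho F(0)\ge\rho v/4-\xi\ge Sw/16.$$
If $\rho<S/2$, a single point is used on $[S/2,S]$, and
$$\mathcal R\ge SM/2-2\xi-SM/4\ge Sw/8.$$
Hence $r(S)\ge c_0w/32$. ∎

**Proof of (3):** Split the horizon into $L\le2T\epsilon^{3/5}$ blocks of length at most $\lceil\epsilon^{-3/5}\rceil$. In each block, take the maximizer in its first round. The hypothesis of Theorem 4.2 then holds with $\lambda=\min_t\max_xf_t(x)-\Omega$, where $\Omega$ is the largest absolute change of any $f_t(x)$ from the start of its block.

Each such change has variance at most $2\epsilon^{2/5}$, so $\mathbb E\Omega\le C\epsilon^{1/5}\sqrt{\log(KT)}$. Both error terms in Theorem 4.2 are $\tilde O(\epsilon^{1/5})$. Its proof is pathwise, with $C_*$ polynomial in $\Gamma$ and $B=\max_{t,x}|f_t(x)|$, and so $\mathbb EC_*=\tilde O(1)$. Take expectations and apply (18) with $S=hT\in[1,2\epsilon T]$. ∎

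**Proof of Corollary 4.4:** If $v\to0$, then (1) gives condition 1. Otherwise $w\ge w_0>0$ along a subsequence, and (2) contradicts condition 1 at $S=C/w_0^2$. By Hölder's inequality,
$$v^2\le\operatorname{Var}F(0)\le v^{2/3}\|F(0)-M\|_4^{4/3}\le Cv^{2/3},$$
so conditions 1 and 2 are equivalent. Conditions 2 and 3 are equivalent by Chatterjee's identity [13], which in our time scale reads
$$\operatorname{Var}F(0)=\tfrac12\int_0^\infty e^{-s/2}\,\mathbb E\,k(x_0^*,x_s^*)\,ds.\qquad∎$$

## F Long Horizons (Theorem 4.5)

Write $p=p(\lambda)$ and $q=q(\lambda)$.

### F.1 Proof of (4)

The derivative of $\ell$ vanishes on $O$. By Part 2 of Proposition 4.1, it also vanishes almost everywhere on $\{F>\ell\}$. Together with (15), this gives, for almost every $s$,
$$\frac d{ds}\min\{\ell(s),\lambda\}\ge-\frac1s\,\mathbf 1\{F(s)\le\lambda\}\big(\lambda-\min_x\phi_s(x)\big).$$
We integrate from time $p\in(0,1)$, and use Part 2 on $[0,p]$, to obtain
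$$\frac{A(S)}S\ge\lambda-\sup_{s\le p}X_s-\int_p^S\mathbf 1\{F(s)\le\lambda\}\big(\lambda-\min_x\phi_s(x)\big)\frac{ds}s.$$
Since $\lambda\le M$, the Cauchy–Schwarz inequality gives $\mathbb EX_0\le\sqrt p$. Lemma D.1 then gives $\mathbb E\sup_{s\le p}X_s\le C\sqrt p$. By Hölder's inequality, the integral has mean at most
$$C(1+M)p^{3/4}\log(S/p)\le C(1+M)\sqrt p\,\log S.\qquad∎$$

### F.2 Proof of (5)

Let $\mathcal E$ be the set of times $s$ such that $\int_{s-u}^s\phi(x)\le\lambda u$ for all $u>0$ and all $x$. By stationarity and time reversal, $\Pr(s\in\mathcal E)=q$. Also, $F\le\lambda$ on $\mathcal E$.

Suppose that $s\in\mathcal E\cap(0,S]$ and $\ell(s)>\lambda$. If $s$ lay in a component of $O$ with left endpoint $s_0$, then Part 3 would give a point $x$ with
$$\int_{s_0}^s\phi(x)=A(s)-A(s_0)>\ell(s)(s-s_0),$$
contradicting $s\in\mathcal E$. Thus $s\notin O$, and (15) gives $s\ell'(s)\le\lambda-\ell(s)$ at almost every such $s$. It follows that
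$$(\ell(S)-\lambda)_+\le(F(0)-\lambda)_+\,e^{-I},\qquad I=\int_1^S\mathbf 1_{\mathcal E}(s)\frac{ds}s.$$
By (16), $A(S)\le S\lambda+S(\ell(S)-\lambda)_++H'$, where $H'$ is the time reversal of $H(S)$ on $[0,S]$. Therefore
$$M-r(S)\le\lambda+C(1+M)\Big(\sqrt{\mathbb Ee^{-2I}}+S^{-1/2}\Big).\tag{19}$$

It remains to bound $\mathbb Ee^{-2I}$. Let $J=\lfloor\frac12\log S\rfloor$, and set $s_j=\sqrt S\,e^{j+\alpha}$ for $0\le j<J$ and $\alpha\in[0,1]$. Then $I\ge\int_0^1\sum_j\mathbf 1_{\mathcal E}(s_j)\,d\alpha$. By Jensen's inequality,
$$\mathbb Ee^{-2I}\le\sup_\alpha\mathbb E\prod_{j<J}e^{-2\cdot\mathbf 1_{\mathcal E}(s_j)}.$$

Define $\mathcal E'\supseteq\mathcal E$ by imposing the condition only for $u\le\tau:=\sqrt S/2$. Lemma D.1 gives
$$\Pr(s\in\mathcal E'\setminus\mathcal E)\le\sum_{i\ge0}\Pr\big(H(2^{i+1}\tau)>\lambda2^i\tau\big)\le\frac{C(1+M)^4}{\lambda^4S}.$$
The events $\{s_j\in\mathcal E'\}$ depend on time intervals separated by at least $\sqrt S$. The process $\phi$ is Markov, and its Ornstein–Uhlenbeck semigroup contracts centered $L^2$ functions by $e^{-s/2}$ in time $s$. Hence $[0,1]$-valued functionals on opposite sides of such a gap have covariance at most $e^{-\sqrt S/2}$.

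Replacing $\mathcal E$ by $\mathcal E'$ and separating the factors one at a time, we obtain
$$\mathbb Ee^{-2I}\le\big(1-(1-e^{-2})q\big)^J+Je^{-\sqrt S/2}+\frac{CJ(1+M)^4}{\lambda^4S}\le CS^{-2q/5}+\frac{C(1+M)^4\log S}{\lambda^4S}.$$
Substitution into (19) proves (5). ∎

### F.3 A Lower Bound on $q$

Let $q_1$ denote $q$ for a single point of unit variance. Since $k\ge0$, setting the off-diagonal entries of $\Sigma$ to zero lowers the covariances of the time averages that define $q$, and preserves their variances. Slepian's inequality [15] and $k(x,x)\le1$ then give $q(\lambda)\ge q_1(\lambda)^K$ for $\lambda>0$.

For the scalar process, let $E$ be the event that some average $u^{-1}\int_0^u\phi$ exceeds $\lambda$. The maximal ergodic theorem [17] states that $\mathbb E[(\phi_0-\lambda)\mathbf 1_E]\ge0$. This rules out $\Pr(E)=1$, so $q(\lambda)>0$. Letting $S\to\infty$ and then $\lambda\to0$ in (5) completes the proof of Theorem 4.5. ∎

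For $\lambda\ge2$, the same inequality gives
$$\Pr(E)\le\lambda\,\mathbb E(\phi_0-\lambda+1/\lambda)_+\le C_0\bar\Phi(\lambda)$$
for a universal $C_0$. Hence, whenever $\lambda\ge2$ and $C_0\bar\Phi(\lambda)\le\frac12$,
$$q(\lambda)\ge\exp\big(-2C_0K\bar\Phi(\lambda)\big).\tag{20}$$

## G Applications to Specific Kernels (Corollary 4.6)

By [18, Theorem 1(i)], a centered Gaussian vector $X$ with unit variances and covariance at most $\Lambda I$ satisfies
$$\mathbb E\prod_i\varphi_i(X_i)\le\prod_i\big(\mathbb E\varphi_i(X_i)^\Lambda\big)^{1/\Lambda}$$
for nonnegative measurable $\varphi_i$. Together with Slepian's inequality, this gives
$$\Phi(\lambda)^K\le p(\lambda)\le\Phi(\lambda)^{K/\Lambda}\le e^{-K\bar\Phi(\lambda)/\Lambda}.\tag{21}$$

We use two standard facts about normal extremes. The maximum of $n$ independent standard normals is within $O(1/b(n))$ of $b(n)$ in $L^1$. Also, $db/d\log n\sim1/b(n)$, so $b(an)=b(n)+O(1/b(n))$ for fixed $a>0$.

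By (21), $F(0)$ lies stochastically between the maxima of $\lfloor K/\Lambda\rfloor$ and of $K$ independent standard normals. Hence $\mathbb E|F(0)-b(K)|=O(1/b(K))$, which proves the claims about $M$ and $v$.

Now set
$$\lambda_-=b\big(K/(4\Lambda G)\big),\qquad\lambda_+=b(4C_0K/G).$$
Both equal $b(K/G)+O(1/b(K/G))$. Since $G\to\infty$ and $K/G\to\infty$, both eventually lie in $[2,M]$. Note also that $M\le\sqrt{2\log K}\le\sqrt{2\log S}$.

By (21), $p(\lambda_-)\le e^{-4G}=(\log S)^{-4}$. Thus (4) gives
$$M-r(S)\ge\lambda_--O(1/\sqrt{\log S}).$$
By (20), $q(\lambda_+)\ge e^{-G/2}=(\log S)^{-1/2}$, so $S^{-q(\lambda_+)/5}\le e^{-\sqrt{\log S}/5}$. Thus (5) gives
$$M-r(S)\le\lambda_++O(1/\sqrt{\log S}).$$
Since $1/\sqrt{\log S}=O(1/b(K/G))$, this proves (6).

If $\log G=o(\log K)$, then $b(K)-b(K/G)\sim\log G/\sqrt{2\log K}$. This dominates the error terms because $G\to\infty$, which gives the first special case. If $G=K^\alpha$, then $b(K/G)/b(K)\to\sqrt{1-\alpha}$, which gives the second. ∎
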